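\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\fcost}{fair-cost}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\oracle}{\textsc{Fair-Centers}}

\title{An Elementary Proof for Socially Fair\\ Center-based and Linear Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
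Socially fair clustering asks for $k$ centers, or $k$ linear subspaces, that serve the worst-off of $\ell$ groups of points as well as possible. Gorantla, Gowda, Deshpande and Louis showed that trying all partitions of a coreset gives a $(1+\varepsilon)$-approximation for centers and, for exponents $z\ge2$, a $\sqrt2\,\ell^{1/z}\gamma_z(1+\varepsilon)$-approximation for subspaces. Their proof rests on the ellipsoid method and on a rounding theorem of Deshpande, Tulsiani and Vishnoi. We give a short, self-contained proof that uses neither, and that spends less time per partition. The centers come from subgradient steps, and the subspaces from reweighted PCA followed by random signs.
\end{abstract}

\section{Introduction}

A clustering summarizes a data set by a few simple objects, usually points or low-dimensional subspaces. A summary that is accurate on average can still be poor for one demographic group. The socially fair objective guards against this by scoring a summary on the group that it serves worst.

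Throughout, $X\subset\R^d$ is a finite set split into groups $X_1,\dots,X_\ell$. Each point has a weight $w(x)>0$, by default $1/|X_j|$ for $x\in X_j$. Distances are Euclidean and $z\ge1$ is real. For a tuple $C=(C_1,\dots,C_k)$ of points or of subspaces, write
\[
\cost(C,X_j):=\Big(\sum_{x\in X_j}w(x)\min_{i\in[k]}\dist(x,C_i)^z\Big)^{1/z},
\qquad
\fcost(C,X):=\max_{j\in[\ell]}\cost(C,X_j).
\]

\begin{definition}[\textbf{socially fair $(k,z)$ clustering}]
Minimize $\fcost(C,X)$ over all $k$-tuples $C$ of points of $\R^d$.
\end{definition}

\begin{definition}[\textbf{socially fair $(q,k,z)$ linear subspace clustering}]
Minimize $\fcost(C,X)$ over all $k$-tuples $C$ of linear subspaces of $\R^d$ of dimension at most $q$.
\end{definition}

In either problem we call such a tuple a \emph{solution}. We write $\gamma_z:=(\E|g|^z)^{1/z}$, where $g$ is a standard Gaussian.

\paragraph{Socially Fair Clustering.}
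The center-based objective was proposed in \cite{GSV21,ABV21}, and \cite{MV21} approximate it in polynomial time within $e^{\cO(z)}\log\ell/\log\log\ell$. Gorantla, Gowda, Deshpande and Louis \cite{GGDL22} treat centers and subspaces together. Their main result is a reduction to the case of a fixed partition of a coreset, together with its two instantiations (Theorems 8, 9 and 12 of the arXiv version). Later, \cite{ABB23} gave a coreset-free parameterized approximation scheme for centers, through their theory of scatter dimension. For one subspace and $z=2$, \cite{SVWZ24} gave a scheme whose time is exponential in $\mathrm{poly}(\ell,q,1/\varepsilon)$.

Nearly all the work in \cite{GGDL22} lies in the fixed-partition problem. Both cases are handed to the ellipsoid method, which calls for a binary search, separation oracles, and inner and outer radii estimated from bit lengths. The subspace case then invokes the rounding theorem of \cite{DTV11}. That theorem is proved by packing eigenvectors greedily into bins, bounding the weight of every bin, and combining a multinomial expansion with Khintchine's inequality.

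\paragraph{Our Contributions.}
We keep the reduction of \cite{GGDL22} (Theorem~\ref{thm:framework}) and replace everything after it. The proofs use only the spectral theorem, the optimality of PCA, and textbook convexity inequalities.

\begin{itemize}[leftmargin=*]
\item For centers (Theorem~\ref{thm:kz}), we measure each center from the mean of the heaviest group in its cluster and rescale. The problem becomes well conditioned, and a number of subgradient steps that depends only on $k$ and $\varepsilon$ suffices.
\item For subspaces (Theorem~\ref{thm:qkz}), the factor $\ell^{1/z}$ lets us ignore the groups and handle each cluster alone. We average a sequence of PCA solutions. The average is feasible for the convex relaxation by construction, so there are no constraints to separate.
\item To round the average, we take a projection with the same diagonal in its eigenbasis and flip signs at random. This needs no bins and covers every real $z\ge2$ at once. In comparison, Theorem 4.4 of \cite{DTV11} has the constant $\gamma_{2\lceil z/2\rceil}$, which equals $\gamma_z$ only for even $z$.
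\end{itemize}

The ingredients are classical, and we credit them where they are used.

\paragraph{Conventions.}
As in \cite{GGDL22}, $\varepsilon$ is a constant, the coreset is built with accuracy $\varepsilon/3$, and the ratio for subspaces holds in expectation. Remarks~\ref{rem:eps} and~\ref{rem:sharp} cover vanishing $\varepsilon$ and high probability.

Time means arithmetic operations on reals. A power counts as one operation, and a symmetric $d\times d$ eigendecomposition as $\cO(d^3)$. The analysis in \cite{GGDL22} also treats these primitives as exact, but charges factors of the input bit length $L$ for them. Neither analysis tracks numerical error. Our bounds stay within theirs even if each of our operations is charged $\Lambda^2$, where $\Lambda:=Lz+d+\log|S|$ and $S$ is the coreset.

\section{Framework}

This section restates the reduction of \cite{GGDL22}. We include its short proof for completeness.

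\begin{definition}[\textbf{strong coresets}]
A weighted set $S$ with groups $S_1,\dots,S_\ell$ is a strong $\varepsilon$-coreset of $X$ if $\fcost(C,S)\in(1\pm\varepsilon)\fcost(C,X)$ for every solution $C$.
\end{definition}

If $\cost(C,S_j)\in(1\pm\varepsilon)\cost(C,X_j)$ for all $C$ and $j$, then the same relation holds between the maxima over $j$. So ordinary coresets of the groups together form a strong coreset, which is Theorem 7 of \cite{GGDL22}. From now on $w$ denotes the weights of $S$.

\paragraph{Overview of the framework.}
We describe a partition of $S$ by a map $\phi:S\to[k]$, and put
\[
S_{ij}:=\{x\in S_j:\phi(x)=i\},\qquad
F_\phi(C):=\max_{j\in[\ell]}\Big(\sum_{i\in[k]}\sum_{x\in S_{ij}}w(x)\dist(x,C_i)^z\Big)^{1/z}.
\]
Sending each point to its nearest $C_i$ is best for all groups at once. Hence $\fcost(C,S)=\min_\phi F_\phi(C)$.

An \emph{$\alpha$-approximate oracle} \oracle{} takes $\phi$ and returns a solution $C_\phi$ with $\fcost(C_\phi,S)\le\alpha\min_CF_\phi(C)$. For this it is enough that $F_\phi(C_\phi)\le\alpha\min_CF_\phi(C)$. The algorithm calls the oracle on all $k^{|S|}$ maps $\phi$, and outputs the answer $\overline C$ of least fair cost on $S$.

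\begin{theorem}[Theorem 8 of \cite{GGDL22}]\label{thm:framework}
Let $\varepsilon\in[0,1]$ and let $S$ be a strong $\varepsilon/3$-coreset of $X$. Suppose that calling an $\alpha$-approximate oracle and evaluating its answer takes time $\tau$. Then the algorithm takes time $\cO(k^{|S|}\tau)$, and its approximation ratio is at most $\alpha\frac{3+\varepsilon}{3-\varepsilon}\le\alpha(1+\varepsilon)$. If the oracle's guarantee holds in expectation, so does this one.
\end{theorem}

\begin{proof}
Let $C^*$ be optimal for $X$, and let $\phi$ send each point of $S$ to its nearest $C_i^*$. Then
\begin{align*}
(1-\varepsilon/3)\fcost(\overline C,X)&\le\fcost(\overline C,S)\le\fcost(C_\phi,S)\\
&\le\alpha F_\phi(C^*)=\alpha\fcost(C^*,S)\le\alpha(1+\varepsilon/3)\fcost(C^*,X).
\end{align*}
For a randomized oracle, take expectations in the first line.
\end{proof}

\section{Implementation of \oracle}

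Let $T_S$ be the time needed to compute a strong $\varepsilon/3$-coreset $S$ for the problem at hand.

\paragraph{Socially Fair $(k,z)$ Clustering.}
For centers, $F_\phi$ is convex, and we minimize it directly.

\begin{theorem}\label{thm:kz}
Let $z\ge1$, $\varepsilon\in(0,1)$ and $\delta:=\varepsilon(1-\varepsilon)/4$. Socially fair $(k,z)$ clustering has a $(1+\varepsilon)$-approximation algorithm with running time
\[
\cO\big(k^{|S|}\cdot k^2\delta^{-2}d|S|\big)+T_S.
\]
\end{theorem}

This implies Theorem 9 of \cite{GGDL22}, which has the same ratio and running time
\[
\widetilde\cO\big(k^{|S|}\cdot(k^2d^2+\ell kL^2(d+z)|S|)\cdot k^2d^2\Lambda^2+T_S\big).
\]
Gradient methods for fair centers were suggested for $z=2$ in \cite{GSV21}. We use the standard subgradient analysis \cite{Pol69}. Rescaling in order to obtain a relative error is in the spirit of \cite{Nes09}.

Fix $\phi$. We may assume that no cluster is empty, since the center of an empty cluster does not affect $F_\phi$. Let $H_i$ be the heaviest of $S_{i1},\dots,S_{i\ell}$. Let $m_i$ be its total weight and $\mu_i$ its weighted mean. Substitute
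\[
C_i=\mu_i+m_i^{-1/z}y_i ,
\]
and write $F(y):=F_\phi(C)$ for $y=(y_1,\dots,y_k)\in\R^{kd}$. The function $F$ is a maximum of seminorms of affine functions, so it is convex. It tends to infinity with $\|y\|$, so it attains its minimum $F^*$ at some $y^*$.

\begin{lemma}\label{lem:scale}
The function $F$ is $\sqrt k$-Lipschitz, and $\|y^*\|\le\sqrt k\,F^*$.
\end{lemma}

\begin{proof}
Each $S_{ij}$ has weight at most $m_i$. Minkowski's inequality therefore gives
\[
|F(y)-F(y')|\le\Big(\sum_i\|y_i-y_i'\|^z\Big)^{1/z}\le\sum_i\|y_i-y'_i\|\le\sqrt k\,\|y-y'\|.
\]
Let $C^*$ be the centers that correspond to $y^*$. For every $i$, Jensen's inequality gives
\[
\|y_i^*\|^z=m_i\|\mu_i-C_i^*\|^z\le\sum_{x\in H_i}w(x)\|x-C^*_i\|^z\le(F^*)^z.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kz}]
The oracle starts at $y=0$ and makes $\lceil k^2/\delta^2\rceil$ steps
\[
y^+:=y-\frac{\delta F(y)}{k}\,g,
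\]
where $g$ is a subgradient of $F$ at $y$. It stops early if $F(y)=0$, and it returns the best point seen.

Call $y$ \emph{bad} if $(1-\delta)F(y)>F^*$. At a bad point, $\langle g,y-y^*\rangle\ge F(y)-F^*>\delta F(y)>0$. Also $\|g\|^2\le k$ by Lemma~\ref{lem:scale}. Hence
\[
\|y^+-y^*\|^2<\|y-y^*\|^2-\frac{2\delta^2F(y)^2}{k}+\frac{\delta^2F(y)^2}{k}\le\|y-y^*\|^2-\frac{\delta^2(F^*)^2}{k}.
\]
The squared distance starts at no more than $k(F^*)^2$. It would become negative if every step began at a bad point. So the oracle is $\frac1{1-\delta}$-approximate. Since $(1+\varepsilon)(3-\varepsilon)=3+\varepsilon+4\delta\le4$, we have $(1-\delta)(1+\varepsilon)(3-\varepsilon)\ge3+\varepsilon$. Theorem~\ref{thm:framework} now gives the ratio $1+\varepsilon$.

If group $j$ attains the maximum in $F(y)>0$, then a subgradient is given by
\[
g_i=F(y)^{1-z}\,m_i^{-1/z}\sum_{x\in S_{ij},\;x\ne C_i}w(x)\|C_i-x\|^{z-2}(C_i-x).
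\]
So a step costs $\cO(d|S|)$. Evaluating the answer costs $\cO(kd|S|)$.
\end{proof}

\begin{remark}\label{rem:eps}
The time bound of \cite{GGDL22} shows no dependence on $\varepsilon$. If one lets $\varepsilon\to0$ and reads $\widetilde\cO$ as hiding only powers of $\log(1/\varepsilon)$, that bound still follows from Lemma~\ref{lem:scale}, using the ellipsoid method in its plainest form. This method minimizes a convex function with values in $[0,u]$ over a ball in $\R^n$ centered at the origin, to additive error $\beta$, in time $\cO((n^2+T_F)n^2\log^2(u/\beta))$. Here $T_F$ is the cost of a value and a subgradient \cite[Theorem 13.1]{Vis21}.

Assume $F(0)>0$. By Lemma~\ref{lem:scale}, the ball of radius $\sqrt kF(0)$ contains $y^*$, the bound $u=(k+1)F(0)$ holds on it, and $\beta:=\delta F(0)/(k+1)\le\delta F^*$. The time per partition is then $\cO((k^2d^2+d|S|)k^2d^2\log^2(2k/\delta))$.
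\end{remark}

\paragraph{Socially Fair $(q,k,z)$ Linear Subspace Clustering.}
For subspaces, the oracle will not look at the groups at all.

\begin{theorem}\label{thm:qkz}
Let $z\ge2$ and $\varepsilon\in[0,1]$. Socially fair $(q,k,z)$ linear subspace clustering has a randomized algorithm with expected approximation ratio at most $\sqrt2\,\ell^{1/z}\gamma_z(1+\varepsilon)$ and running time
\[
\cO\big(k^{|S|}\cdot d^2|S|\,(k+zd\log(2|S|))\big)+T_S.
\]
\end{theorem}

This implies Theorem 12 of \cite{GGDL22}, which has the same ratio and running time
\[
\widetilde\cO\big(k^{|S|}\cdot(k^2d^4+\ell kd^2zL|S|+\ell d^3L)\cdot k^2d^4\Lambda^2+T_S\big).
\]
That theorem is printed with $z\ge1$, but the introduction of \cite{GGDL22} claims it only for $z\ge2$, the range in which the relaxation of \cite{DTV11} is convex. We make no claim for $z<2$. Indeed, the case $z=k=\ell=1$, $q=d-1$, $S=X$ would approximate the $\ell_1\to\ell_2$ distortion of a subspace within a constant in polynomial time. By a recent preprint \cite[Theorem 1.1]{Bha26}, this is impossible unless NP has randomized quasipolynomial-time algorithms.

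We first treat one cluster. Let $A$ be a list of $m$ nonzero vectors that span $\R^d$, where $d>q$. Put $p:=z/2\ge1$ and $r:=d-q$. For $Y\succeq0$ define
\[
N(Y):=\Big(\sum_{a\in A}(a^TYa)^p\Big)^{1/p}.
\]
This function is homogeneous and monotone in the semidefinite order. All projections below are orthogonal. If $P$ is a projection of rank $r$, then $\ker P$ has dimension $q$ and $N(P)^p=\sum_a\dist(a,\ker P)^z$. Let $P^*$ minimize $N$ among these projections, and put $\nu:=N(P^*)$.

\begin{algorithm}[ht]
\caption{A subspace for one cluster}\label{alg}
\begin{algorithmic}[1]
\Require The list $A$, the numbers $q$ and $z$, and a parameter $\theta\in(0,1)$.
\Ensure A subspace of dimension $q$.
\State $B:=\sum_aaa^T$, \ $Y_0:=B^{-1}$, \ $T:=\lceil(zd/\theta)\ln(m/\theta)\rceil$.
\For{$t=0,\dots,T-1$}
\State $M_t:=\sum_a(a^TY_ta)^{p-1}aa^T$.
\State $P_t:=$ the projection onto the span of the $r$ bottom eigenvectors of $M_t$.
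\State $Y_{t+1}:=Y_t+\eta_tP_t$, where $\eta_t:=\theta/\big(p\Tr(Y_t^{-1}P_t)\big)$.
\EndFor
\State $Z:=\sum_t\eta_tP_t\big/\sum_t\eta_t$. Write $Z=U\diag(\lambda)U^T$ with $U$ orthogonal.
\State Build a projection $Q$ with diagonal $\lambda$. Draw a diagonal matrix $D$ of independent uniform signs.
\State \Return the kernel of $\widehat P:=UDQDU^T$.
\end{algorithmic}
\end{algorithm}

The loop of Algorithm~\ref{alg} is a Frank--Wolfe iteration \cite{FW56} for the relaxation of \cite{DTV11}. Its steps are limited by relative change, as in \cite{GK07}, and are counted by a determinant, as in \cite{Kha96}. Repeated PCA was used in \cite{STM18} to solve a fair PCA relaxation with additive error.

\begin{lemma}\label{lem:relax}
We have $N(Z)\le\dfrac{e^\theta}{1-\theta}\,\nu$.
\end{lemma}

\begin{proof}
Every $Y_t$ is positive definite. Fix a step and drop the index $t$. The matrix $\eta Y^{-1/2}PY^{-1/2}$ has nonnegative eigenvalues with sum $\theta/p$. Therefore
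\begin{equation}\label{eq:step}
\eta P\preceq(\theta/p)\,Y\qquad\text{and}\qquad\det(Y+\eta P)\ge(1+\theta/p)\det Y.
\end{equation}
Put $u_a:=a^TYa$ and $v_a:=a^TPa$. The projection $P$ minimizes $\Tr(MP)$ among projections of rank $r$. With H\"older's inequality this gives
\[
\sum_au_a^{p-1}v_a=\Tr(MP)\le\Tr(MP^*)\le N(Y)^{p-1}\nu.
\]
By \eqref{eq:step}, $(u_a+\eta v_a)^{p-1}\le e^\theta u_a^{p-1}$. Using the convexity of $s\mapsto s^p$ in the first and last steps, we get
\[
N(Y+\eta P)^p\le\sum_a\big(u_a^p+pe^\theta u_a^{p-1}\eta v_a\big)\le N(Y)^p+pN(Y)^{p-1}e^\theta\eta\nu\le\big(N(Y)+e^\theta\eta\nu\big)^p.
\]
Taking $p$-th roots and summing over the steps,
\begin{equation}\label{eq:sum}
N(Y_T)\le N(Y_0)+e^\theta\nu\sum_t\eta_t.
\end{equation}

The starting term is small. We have $N(Y_0)\le\sum_aa^TY_0a=\Tr(BY_0)=d$. On the other hand, the eigenvalues of $BY_T$ are positive. So the AM--GM inequality, \eqref{eq:step} and $1+\theta/p\ge e^{\theta/z}$ give
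\[
mN(Y_T)\ge\Tr(BY_T)\ge d\det(BY_T)^{1/d}\ge d\,(1+\theta/p)^{T/d}\ge dm/\theta .
\]
Thus $N(Y_0)\le\theta N(Y_T)$, and \eqref{eq:sum} yields $(1-\theta)N(Y_T)\le e^\theta\nu\sum_t\eta_t$. The lemma follows because $Z\preceq Y_T/\sum_t\eta_t$.
\end{proof}

Since $Z$ is an average of projections of rank $r$, its eigenvalues lie in $[0,1]$ and sum to $r$. The next lemma therefore supplies $Q$, whose rank equals its trace $r$. It is a special case of Horn's theorem \cite{Hor54}, and the proof by plane rotations is standard \cite{CL83}.

\begin{lemma}\label{lem:horn}
Every $\lambda\in[0,1]^d$ with integer sum is the diagonal of a projection, which can be built in time $\cO(d^2)$.
\end{lemma}

\begin{proof}
The case $d=1$ is clear. For $d\ge2$, let $b:=1$ if $\lambda_1+\lambda_2>1$ and $b:=0$ otherwise. Then $s:=\lambda_1+\lambda_2-b$ lies in $[0,1]$, and $\lambda_1$ lies between $b$ and $s$. By induction some projection $Q'$ has diagonal $(s,\lambda_3,\dots,\lambda_d)$. The projection $(b)\oplus Q'$ has leading block $\diag(b,s)$. Conjugate it by a rotation of the first two coordinates through an angle $\psi$ with $b\cos^2\psi+s\sin^2\psi=\lambda_1$. This takes time $\cO(d)$. It turns the first two diagonal entries into $\lambda_1$ and $b+s-\lambda_1=\lambda_2$, and leaves the others unchanged.
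\end{proof}

Random signs in the eigenbasis are also used in \cite{NRT99,DTV11}. Here $Q$ takes the place of the bins of \cite{DTV11}. The comparison of signs with Gaussians is standard \cite[Chapter 4]{LT91}.

\begin{lemma}\label{lem:round}
For every $a\in\R^d$, we have $\E\,(a^T\widehat Pa)^p\le\big(\tfrac\pi2\gamma_z^2\,a^TZa\big)^p$.
\end{lemma}

\begin{proof}
Choose coordinates in which $U=I$, so that $a^T\widehat Pa=\|QDa\|^2$. Realize $D$ as the signs of a diagonal matrix $G$ of independent standard Gaussians, and put $\xi:=QGa$. Since $\E[G\mid D]=\sqrt{2/\pi}\,D$, Jensen's inequality gives
\[
\E\|QDa\|^z\le(\pi/2)^p\,\E\|\xi\|^z.
\]
Each coordinate $\xi_h$ is a centered Gaussian. By Minkowski's inequality in $L^p$,
\begin{equation}\label{eq:mink}
\big(\E\|\xi\|^z\big)^{1/p}\le\sum_h\big(\E|\xi_h|^z\big)^{1/p}\le\gamma_z^2\,\E\|\xi\|^2=\gamma_z^2\sum_hQ_{hh}a_h^2=\gamma_z^2\,a^TZa.
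\end{equation}
The two displays together prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qkz}]
Fix $\phi$. For each $i$, let $A_i$ list the nonzero vectors $w(x)^{1/z}x$ with $\phi(x)=i$, and let $W_i$ be their span. If $\dim W_i\le q$, take $V_i:=W_i$, at cost zero. Otherwise let $V_i$ be the output of Algorithm~\ref{alg} on $A_i$, run inside $W_i$ with $\theta=1/10$. Working inside $W_i$ loses nothing, because projecting a subspace onto $W_i$ increases neither its dimension nor its distance to any point of $W_i$.

Let $V^*$ minimize $F_\phi$. Since $\frac\pi2\cdot\frac{e^{0.1}}{0.9}<1.94$, Lemmas~\ref{lem:relax} and~\ref{lem:round} give
\[
\E\sum_{a\in A_i}\dist(a,V_i)^z\le(1.94\,\gamma_z^2)^p\sum_{a\in A_i}\dist(a,V_i^*)^z\qquad\text{for every }i.
\]
As in \cite{GSV21,ABV21}, we use that a sum of $\ell$ nonnegative numbers lies between their maximum and $\ell$ times their maximum. Summing over $i$,
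\begin{equation}\label{eq:final}
\E\,F_\phi(V)^z\le\E\sum_{x\in S}w(x)\dist(x,V_{\phi(x)})^z\le(1.94\,\gamma_z^2)^p\,\ell\,F_\phi(V^*)^z.
\end{equation}
By Jensen's inequality, $\E F_\phi(V)\le\sqrt2\,\ell^{1/z}\gamma_zF_\phi(V^*)$. Theorem~\ref{thm:framework} now gives the ratio.

For a list $A_i$ of $m$ vectors, passing to an orthonormal basis of $W_i$ costs $\cO(md^2)$. Since $\dim W_i\le m$, the same bound covers the rounding and each of the $\cO(zd\log(2m))$ iterations. So a call costs $\cO(zd^3|S|\log(2|S|))$. Evaluating its answer costs $\cO(kd^2|S|)$.
\end{proof}

\begin{remark}\label{rem:sharp}
Two refinements follow from the same proof.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item By \eqref{eq:final} and Markov's inequality, one call attains the ratio $\sqrt2\,\ell^{1/z}\gamma_z$ with probability at least $1-0.97^p\ge0.03$. The best of $\cO(\log(1/\rho))$ calls attains it with probability at least $1-\rho$.
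\item The factor $\sqrt2$ can be removed at the price of one citation. For $z\ge2$ and independent uniform signs $\sigma_h$, Haagerup's inequality \cite{Haa81} states that $(\E|\sum_h\sigma_hc_h|^z)^{1/z}\le\gamma_z\|c\|_2$. So \eqref{eq:mink} also holds for $\xi=QDa$, and the factor $\pi/2$ disappears from Lemma~\ref{lem:round}. With $\theta=\varepsilon\in(0,1/2]$, the ratio becomes $\ell^{1/z}\gamma_z(1+\cO(\varepsilon))$. For $k=\ell=1$ and $z>2$, any constant ratio below $\gamma_z$ is NP-hard to achieve \cite{GRSW16}.
\end{enumerate}
\end{remark}

\section{Conclusion}

Once the partition of the coreset is fixed, both guarantees of \cite{GGDL22} follow from elementary iterations. In each case a suitable starting point makes the number of steps independent of the bit length of the input. The number of groups enters the subspace ratio only through the comparison of a maximum with a sum in \eqref{eq:final}. It would be interesting to see how far an equally short argument that does use the groups can reduce the factor $\ell^{1/z}$.

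\begin{thebibliography}{GRSW16}
\small

\bibitem[ABB$^+$23]{ABB23} F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, and J. Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. In \emph{FOCS}, 2023. arXiv:2304.03146.

\bibitem[ABV21]{ABV21} M. Abbasi, A. Bhaskara, and S. Venkatasubramanian. Fair clustering via equitable group representations. In \emph{FAccT}, 2021. arXiv:2006.11009.

\bibitem[Bha26]{Bha26} V. Bhattiprolu. Inapproximability of $\ell_1\to\ell_2$ subspace distortion. arXiv:2611.22531, 2026.

\bibitem[CL83]{CL83} N. N. Chan and K.-H. Li. Diagonal elements and eigenvalues of a symmetric matrix. \emph{J. Math. Anal. Appl.}, 91, 1983.

\bibitem[DTV11]{DTV11} A. Deshpande, M. Tulsiani, and N. K. Vishnoi. Algorithms and hardness for subspace approximation. In \emph{SODA}, 2011. arXiv:0912.1403.

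\bibitem[FW56]{FW56} M. Frank and P. Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3, 1956.

\bibitem[GGDL22]{GGDL22} S. Gorantla, K. N. Gowda, A. Deshpande, and A. Louis. Socially fair center-based and linear subspace clustering. arXiv:2208.10095, 2022. Also in \emph{ECML PKDD}, pages 727--742, 2023.

\bibitem[GK07]{GK07} N. Garg and J. K\"onemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. \emph{SIAM J. Comput.}, 37, 2007.

\bibitem[GRSW16]{GRSW16} V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Trans. Algorithms}, 12, 2016.

\bibitem[GSV21]{GSV21} M. Ghadiri, S. Samadi, and S. Vempala. Socially fair $k$-means clustering. In \emph{FAccT}, 2021. arXiv:2006.10085.

\bibitem[Haa81]{Haa81} U. Haagerup. The best constants in the Khintchine inequality. \emph{Studia Math.}, 70, 1981.

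\bibitem[Hor54]{Hor54} A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. \emph{Amer. J. Math.}, 76, 1954.

\bibitem[Kha96]{Kha96} L. G. Khachiyan. Rounding of polytopes in the real number model of computation. \emph{Math. Oper. Res.}, 21, 1996.

\bibitem[LT91]{LT91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[MV21]{MV21} Y. Makarychev and A. Vakilian. Approximation algorithms for socially fair clustering. In \emph{COLT}, 2021. arXiv:2103.02512.

\bibitem[Nes09]{Nes09} Yu. Nesterov. Unconstrained convex minimization in relative scale. \emph{Math. Oper. Res.}, 34, 2009.

\bibitem[NRT99]{NRT99} A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. \emph{Math. Program.}, 86, 1999.

\bibitem[Pol69]{Pol69} B. T. Polyak. Minimization of unsmooth functionals. \emph{USSR Comput. Math. Math. Phys.}, 9, 1969.

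\bibitem[STM$^+$18]{STM18} S. Samadi, U. Tantipongpipat, J. Morgenstern, M. Singh, and S. Vempala. The price of fair PCA: one extra dimension. In \emph{NeurIPS}, 2018. arXiv:1811.00103.

\bibitem[SVWZ24]{SVWZ24} Z. Song, A. Vakilian, D. P. Woodruff, and S. Zhou. On socially fair low-rank approximation and column subset selection. In \emph{NeurIPS}, 2024. arXiv:2412.06063.

\bibitem[Vis21]{Vis21} N. K. Vishnoi. \emph{Algorithms for Convex Optimization}. Cambridge University Press, 2021.

\end{thebibliography}
\end{document}
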